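# Two Phase Transitions for u-Adaptive Heavy-Tailed Bandits under Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the absolute moments of order $1+\epsilon$ of the rewards are at most $u$. A learner that does not know $u$ faces a trade-off between its instance-dependent and worst-case regret. The known proof hides an atom far from the other rewards, so we ask how far the class of reward laws can be narrowed before the lower bound gives way. We answer this along Borell's hierarchy of unimodal densities $f$ with $f^{-\gamma/(1+\gamma)}$ convex, where $\epsilon\in(0,1]$ and $\gamma>1/(1+\epsilon)$ are known. For a fixed number of arms, there are two phase transitions. Under any attainable worst-case rate $T^\theta$ with $\theta<1$, the optimal instance-dependent rate is $\ln T$ for $\gamma<1$, $(\ln T)^{2+1/\epsilon}$ for $\gamma=1$, and an explicit power of $T$ for $\gamma>1$. In the worst case, not knowing $u$ costs a constant factor below $\gamma=(2+\epsilon)/(1+\epsilon)$, a factor of order $(\ln\ln T)^{\epsilon/(1+\epsilon)}$ at this value, and an explicit power of $T$ above it.

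## 1 Preliminaries

A learner pulls one of $K\ge2$ arms in each of $T$ rounds. Arm $i$ returns independent rewards with law $\nu_i$ and mean $\mu_i$. Its gap is $\Delta_i=\max_j\mu_j-\mu_i$, and $N_i$ is its number of pulls. The regret on the instance $\underline\nu=(\nu_i)_{i\in[K]}$ is $R_T(\underline\nu)=\sum_i\Delta_i\mathbb E[N_i]$. We fix $\epsilon\in(0,1]$ and write

$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad \sigma=\sigma(\underline\nu)=\max_i\mathbb E_{\nu_i}[|X|^p]^{1/p}.$$

Thus $\sigma^p$ is the smallest valid moment bound $u$. The learner has no information about it.

**Definition 1.1** (Shape classes)**.** A law belongs to $\mathcal C_\gamma$ if it has a finite $p$-th moment and a density $f$ that is positive on an open interval, zero elsewhere, and such that $f^{-\gamma/(1+\gamma)}$ is convex on that interval.

These are $(-\gamma)$-concave laws in the sense of Borell [1975]. They are unimodal, and the classes grow with $\gamma$. Throughout, $\gamma>1/p$, and the learner may use $\epsilon$ and $\gamma$. Then $\mathcal C_\gamma$ contains all log-concave densities, all Student and Pareto laws with a finite $p$-th moment, and all truncated Pareto laws of index at least $1/\gamma$. We set

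$$\chi=\gamma-\frac1p>0,\qquad r=\frac{q(\gamma-1)}{\chi}.$$

The next definition restricts the rates of Hadiji and Stoltz [2020] and Genalti and Metelli [n.d.] to this class.

**Definition 1.2** (Rates on $\mathcal C_\gamma$)**.** A strategy has distribution-free rate $\Phi_{free}$ if $R_T(\underline\nu)\le\sigma(\underline\nu)\Phi_{free}(T)$ for all $T$ and all $\underline\nu\in\mathcal C_\gamma^K$. It has distribution-dependent rate $\Phi_{dep}>0$ if $\limsup_T R_T(\underline\nu)/\Phi_{dep}(T)<\infty$ for every $\underline\nu\in\mathcal C_\gamma^K$.

Without shape constraints, Genalti and Metelli [n.d.] prove $\Phi_{dep}=\Omega((T/\Phi_{free})^q)$ by adding a remote atom to a suboptimal arm. Genalti and Metelli [2026] match this bound, and the resulting worst-case rate $T^{q/(1+q)}$, up to logarithms. With known $u$, the worst-case rate is $K^{1/q}T^{1/p}$ [Bubeck et al., 2013, Wei and Srivastava, 2021].

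Genalti and Metelli [2025] ask which assumptions remove this cost. A kurtosis bound gives logarithmic regret [Lattimore, 2017]. Do and Nguyen [2026] characterize the classes on which the known-parameter logarithmic bound is attainable: the mean carried by a rare event must be controlled by the spread of the remaining rewards. For $\gamma\ge1$, their condition does not hold uniformly on $\mathcal C_\gamma$. Indeed, sending the truncation point of a Pareto law of index $1/\gamma$ to infinity makes the first quantity diverge while the second stays bounded.

We determine the optimal rates between these two regimes. For fixed $K$, they are as follows, up to constant factors.

| Shape | Best $\Phi_{free}$ | Best $\Phi_{dep}$ under an attainable $\Phi_{free}=O(T^\theta)$, $\theta<1$ |
|---|---|---|
| $1/p<\gamma<1$ | $T^{1/p}$ | $\ln T$ |
| $\gamma=1$ | $T^{1/p}$ | $(\ln T)^{1+q}$ |
| $1<\gamma<1+1/p$ | $T^{1/p}$ | $T^{r(1-\theta)}$ |
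| $\gamma=1+1/p$ | $T^{1/p}(\ln\ln T)^{1/q}$ | $T^{r(1-\theta)}$ |
| $\gamma>1+1/p$ | $T^{r/(1+r)}$ | $T^{r(1-\theta)}$ |

The first row is in line with Do and Nguyen [2026], and our main contribution is the other four. Since $r\uparrow q$ as $\gamma\to\infty$, the unrestricted exponents are the limit of this family.

We work with upper quantiles. Define $Q(v)$ by $\mathbb P(X>Q(v))=v$, and put

$$h=-Q'=\frac1{f\circ Q},\qquad J=h^{-1/(1+\gamma)},\qquad s(v)=vh(v),\qquad A(v)=v^{1+\gamma}h(v).$$

For $\varphi=f^{-\gamma/(1+\gamma)}$, differentiation gives $J'=(\varphi'\circ Q)/\gamma$ almost everywhere. So the shape constraint says that $J$ is positive and concave on $(0,1)$ (see Bobkov [2007]), and any such $J$ defines a law up to translation. Concavity makes $J(v)/v$ nonincreasing and $J(v)/(1-v)$ nondecreasing. In particular,

$$A\text{ is nondecreasing.}\tag{1}$$

For $b\le1/2$, Hölder's inequality gives $\int_0^bQ\le\sigma b^{1/q}$, and Markov's inequality gives $-Q(b)\le\sigma(1-b)^{-1/p}\le\sigma b^{-1/p}$. Hence

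$$\mathbb E[(X-Q(b))_+]=\int_0^b s(v)\,dv\le2\sigma b^{1/q}.\tag{2}$$

We say that a law has *tail exponent* $\xi$ if $s(v)\asymp v^{-\xi}$ as $v\to0$. A finite $p$-th moment forces $\xi<1/p$. Uniform laws have $\xi=-1$, exponential laws have $\xi=0$, and Pareto laws of index $\alpha$ have $\xi=1/\alpha$.

For $m\ge1$, let $\operatorname{llog}m=1+\log_2(1+\log_2m)$ and

$$D(m)=\begin{cases}\ln(em)&\gamma<1,\\ (\ln(em))^{1+q}&\gamma=1,\\ m^{(\gamma-1)/\chi}=m^{r/q}&\gamma>1.\end{cases}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\epsilon$ and $\gamma$.

## 2 Lower Bounds

We first use the same change of measure as Hadiji and Stoltz [2020] and Genalti and Metelli [n.d.]. If two instances differ only in arm $i$, with laws $\nu_i$ and $\tilde\nu_i$, then [Garivier et al., 2019]

$$\mathbb E[N_i]\,KL(\nu_i\|\tilde\nu_i)\ge\Big(1-\frac{\mathbb E[N_i]}T\Big)\ln\frac{T}{\tilde{\mathbb E}[T-N_i]}-\ln2.\tag{3}$$

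We cannot add an atom. Instead, we attach a Pareto tail at quantile level $b$ and let it end near level $\beta$.

**Lemma 2.1** (Attaching a tail)**.** Let $\gamma\ge1$. Suppose that, at horizon $T$, a strategy satisfies $R_T\le\sigma\Phi$ on $\mathcal C_\gamma^K$, and put $m=(T/\Phi)^q$. Consider an instance in $\mathcal C_\gamma^K$ and an arm $i$ with gap $\Delta>0$. If

$$0<2\beta\le b\le\min\Big\{\frac12,\Big(\frac\Delta{2\sigma}\Big)^q\Big\},\qquad \Gamma:=A_i(b)\int_\beta^bv^{-\gamma}dv\ge2^{\gamma+3}\Delta,$$

then, for a constant $c_0=c_0(\epsilon,\gamma)>0$,

$$\mathbb E[N_i]\ge\min\Big\{\frac T2,\ \frac{c_0}b\ln(c_0\beta m)\Big\}.$$

*Proof.* We drop the subscript $i$ from the quantile functions. Define $\tilde\nu_i$ by

$$\tilde h(v)=\max\{h(v),\,A(b)(v+\beta)^{-1-\gamma}\},\qquad\tilde Q(b)=Q(b).$$

Then $\tilde J$ is the minimum of $J$ and a positive affine function, so it is concave. By (1), $\tilde h=h$ and $\tilde Q=Q$ on $[b,1)$.

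*Scale.* We have $0\le\tilde Q(v)-Q(v)\le A(b)(v+\beta)^{-\gamma}/\gamma$. The $L^p$ norm of the right-hand side is at most $CA(b)\beta^{-\chi}$. Also, $\Gamma\ge2^{-\gamma}A(b)\beta^{1-\gamma}$ and $\sigma\le\Delta b^{-1/q}$. Thus $\tilde\nu_i\in\mathcal C_\gamma$, and the new instance has scale at most $C\Gamma\beta^{-1/q}$.

*Mean.* By (2), the mean increases by

$$\int_0^bv(\tilde h-h)\,dv\ge2^{-1-\gamma}\Gamma-2\sigma b^{1/q}\ge2^{-1-\gamma}\Gamma-\Delta.$$

Arm $i$ now leads every other arm by at least $2^{-2-\gamma}\Gamma$. The regret guarantee therefore gives

$$\tilde{\mathbb E}[T-N_i]\le C\beta^{-1/q}\Phi=CT(\beta m)^{-1/q}.$$

*Divergence.* The two densities agree below $Q(b)$. For $v<b$, we have $Q(v)=\tilde Q(v')$ for some $v'\in[v,b]$. Concavity gives $J(v)\le2J(b)$ and $\tilde J(v')\ge(v/b)J(b)$. Hence

$$KL(\nu_i\|\tilde\nu_i)=(1+\gamma)\int_0^b\ln\frac{J(v)}{\tilde J(v')}\,dv\le(1+\gamma)\int_0^b\ln\frac{2b}v\,dv\le2(1+\gamma)b.$$

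If $\mathbb E[N_i]\le T/2$, substituting the last two displays in (3) proves the claim. ∎

**Theorem 2.2** (Trade-off under a shape constraint)**.** Consider a strategy with $\Phi_{free}(T)=o(T)$ on $\mathcal C_\gamma$, and put $m_T=(T/\Phi_{free}(T))^q$.

1. Every distribution-dependent rate of the strategy satisfies $\liminf_T\Phi_{dep}(T)/D(m_T)>0$. For $\gamma>1$, this reads
$$\Phi_{dep}(T)\,\Phi_{free}(T)^r=\Omega(T^r).$$
2. In every instance of $\mathcal C_\gamma^K$, a suboptimal arm $i$ with tail exponent $\xi$ satisfies
$$\mathbb E[N_i]=\Omega\big(m_T^{(\gamma-1)/(\gamma-\xi)}\big)\ \text{ if }\gamma>1,\qquad\mathbb E[N_i]=\Omega\big((\ln m_T)^{1+1/(1-\xi)}\big)\ \text{ if }\gamma=1,$$
with constants that may depend on the instance.

*Proof.* On a fixed instance, suboptimal arms have $\mathbb E[N_i]=o(T)$. So the term $T/2$ in Lemma 2.1 can be ignored for large $T$. We apply the lemma with

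$$\beta=\frac e{c_0m}\ \text{ if }\gamma>1,\qquad\beta=m^{-1/2}\ \text{ if }\gamma=1.\tag{4}$$

*Part 2.* Here $A_i(b)\asymp b^{\gamma-\xi}$. Take $b=C_1m^{-(\gamma-1)/(\gamma-\xi)}$ if $\gamma>1$, and $b=C_1(\ln m)^{-1/(1-\xi)}$ if $\gamma=1$. In both cases $b\to0$, $\beta/b\to0$, and $\Gamma$ is eventually at least a fixed multiple of $C_1^{\gamma-\xi}$. For $C_1$ large, the lemma gives the stated bounds.

*Part 1, $\gamma<1$.* Give arm 1 the law $\mathcal N(1,1)$ and the other arms the law $\mathcal N(0,1)$. Changing arm 2 to $\mathcal N(2,1)$ has divergence $2$ and forces $\tilde{\mathbb E}[T-N_2]\le C\Phi_{free}(T)$. By (3), $\mathbb E[N_2]\ge c\ln m_T$ for large $T$.

*Part 1, $\gamma\ge1$.* Suppose that the lower limit is zero. We build one instance that violates Definition 1.2. Choose horizons $T_k$, growing as fast as needed, such that

$$\Phi_{dep}(T_k)\le2^{-kq}D(m_{T_k})/k.$$

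Let $\beta_k$ be given by (4) with $m=m_{T_k}$. For a large constant $C_1$, define $b_k$ by

$$b_k^\chi=C_12^km_{T_k}^{1-\gamma}\ \text{ if }\gamma>1,\qquad b_k^\chi=\frac{C_12^k}{\ln m_{T_k}}\ \text{ if }\gamma=1.$$

We take $T_k$ so large that $2\beta_k\le b_k\le2^{-k}$. For $\gamma=1$, we also require $b_k/\beta_k\ge m_{T_k}^{1/4}$. Set

$$h(v)=\sup_k2^{-k}b_k^\chi(v+b_k)^{-1-\gamma},\qquad Q(v)=\int_v^1h.$$

The corresponding $J$ is an infimum of affine functions and satisfies $J(v)\ge v$, so it is positive and concave. Bounding the supremum by a sum gives $\|Q\|_p\le C\sum_k2^{-k}\le C$. Hence this law belongs to $\mathcal C_\gamma$.

Give this law to arms $2,\dots,K$, and give its translate by $1$ to arm 1. Since $A(b_k)\ge2^{-1-\gamma-k}b_k^\chi$, the pair $(b_k,\beta_k)$ has $\Gamma\ge cC_1$. So Lemma 2.1 applies for all large $k$. Using $1/\chi\le q$, it gives

$$R_{T_k}\ge c\,2^{-kq}D(m_{T_k})\ge c\,k\,\Phi_{dep}(T_k),$$

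a contradiction. ∎

Without shape constraints, the forced exploration also worsens the worst-case rate. On $\mathcal C_\gamma$, this starts only at $\gamma=1+1/p$, that is, at $\chi=1$.

**Theorem 2.3** (Worst-case price of adaptation)**.** Let $T\ge K\ge2$. If a strategy, which may know $T$, satisfies $R_T\le\sigma\Phi$ on $\mathcal C_\gamma^K$, then

$$\Phi\ge c\cdot\begin{cases}K^{1/q}\,T^{1/p}&\gamma<1+1/p,\\ (K+\operatorname{llog}T)^{1/q}\,T^{1/p}&\gamma=1+1/p,\\ K^{1/(1+r)}\,T^{r/(1+r)}&\gamma>1+1/p.\end{cases}$$

The proof uses only uniform and truncated Pareto laws. Like Do and Nguyen [2026], we compare a law with a conditioned version of itself. At the critical value, we combine many such comparisons through a second moment bound, a device familiar from adaptive testing [Spokoiny, 1996].

*Proof.* Put $m=(T/\Phi)^q$ and $\beta=a/m$, where the large constant $a$ is fixed in Step 1. We may assume that $m$ exceeds any given constant depending on $a,\epsilon,\gamma$. Otherwise $\Phi\ge cT$, which implies all three bounds.

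*Step 1: the instances.* For $b\le1/2$, let $P_b$ be the law of $V^{-\gamma}$, with $V$ uniform on $(b,1)$. Its function $J$ is affine, so $P_b\in\mathcal C_\gamma$, and its $L^p$ norm is at most $Cb^{-\chi}$. Its mean $\mu(b)$ satisfies

$$-\mu'(b)=\frac{b^{-\gamma}-\mu(b)}{1-b}>0,\qquad\mu(b)\le Cb^{-\chi}=o(b^{-\gamma}).$$

Hence $d:=(\mu(\beta)-\mu(2\beta))/2\ge c\beta^{1-\gamma}$. Put $x=\mu(2\beta)+d$.

For $b\in[2\beta,1/2]$ and a nonempty set $I\subseteq\{2,\dots,K\}$, the *null instance* has law $P_b$ on $I$ and the uniform law on $[0,2x]$ elsewhere. The arms in $I$ have gap $x-\mu(b)\ge d$, and the scale is at most $Cb^{-\chi}+2(x-\mu(b))$. Therefore

$$\sum_{i\in I}\mathbb E_b[N_i]\le C\Phi\,(1+b^{-\chi}\beta^{\gamma-1}).\tag{5}$$

An *alternative instance* changes one arm $i\in I$ to $P_\beta$. That arm then leads by at least $d$, and the scale is at most $C\beta^{-\chi}$. So

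$$\tilde{\mathbb P}(N_i\le T/2)\le C\beta^{-1/q}\Phi/T=Ca^{-1/q}.\tag{6}$$

At $b=2\beta$, the right-hand side of (5) is at most $Ca^{-1/q}T$. The constants so far do not depend on $a$. Fix $a$ so that this last quantity is at most $T/16$ and the bound in (6) is below $1/16$.

We will use the following observation. Under the alternative, the first $n$ rewards of arm $i$ are all at most $b^{-\gamma}$ with probability $\big(\frac{1-b}{1-\beta}\big)^n$. Given this event, they are i.i.d. with law $P_b$. The event $\{N_i\le n\}$ depends on arm $i$ only through these $n$ rewards. Its conditional probability therefore equals its probability under the null instance.

*Step 2: one truncation level.* We claim that every $i\in I$ satisfies

$$\mathbb E_b[N_i]\ge\tfrac12\min\{1/b,\,T/2\}.\tag{7}$$

Otherwise $\mathbb P_b(N_i\le n)\ge1/2$ for $n=\lfloor\min\{1/b,T/2\}\rfloor$. The observation then gives $\tilde{\mathbb P}(N_i\le T/2)\ge\frac12(1-b)^{1/b}\ge1/8$, contradicting (6).

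Take $I=\{2,\dots,K\}$ and $b=2\beta$. Some arm in $I$ has $\mathbb E_b[N_i]\le T/(8K)$, so (7) yields

$$\frac1{2\beta}\le\frac T{4K}.\tag{8}$$

Thus $m\le CT/K$ for every $\gamma>1/p$, which is the first bound.

If $\chi>1$, take instead $b=\beta^{r/q}\in[2\beta,1/2]$, for which $b^{-\chi}\beta^{\gamma-1}=1$. By (5), (7) and (8), $K/b\le C\Phi$. This gives $K(T/\Phi)^r\le C\Phi$, which is the third bound.

*Step 3: many truncation levels.* Let $\chi=1$, so that $\gamma-1=1/p$, and take $I=\{2\}$. The alternative no longer depends on $b$. Since $\Phi\beta^{1/p}=a^{1/p}T/m$, inequality (5) gives

$$\mathbb E_b[N_2]\le\frac\lambda{2b}\quad\text{for }b\in[2\beta,\beta^{1/p}],\qquad\text{where }\lambda=\frac{CT}m.$$

By (8), we can choose $C$ so that $\lambda\ge1$.

Suppose that $\lambda\le\frac14\ln\ln m$. For $1\le k\le k_*:=\lceil e^{2\lambda}\rceil$, put

$$b_k=\beta^{1/p}(2\lambda)^{-k},\qquad n_k=\lfloor\lambda/b_k\rfloor.$$

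As $(2\lambda)^{k_*+1}=m^{o(1)}\le\beta^{-1/q}$, we have $b_k\ge2\lambda\beta$. Then (8) gives $n_k\le T/2$.

Let $E_k$ be the event that the first $n_k$ rewards of arm 2 are at most $b_k^{-\gamma}$, and let $F=\{N_2\le T/2\}$. Markov's inequality and the observation give $\tilde{\mathbb P}(F\mid E_k)\ge1/2$. Write $\pi_k=\frac{1-b_k}{1-\beta}\ge e^{-2b_k}$. Then $\tilde{\mathbb P}(E_k)=\pi_k^{n_k}\ge e^{-2\lambda}$, and for $k<l$,

$$\frac{\tilde{\mathbb P}(E_k\cap E_l)}{\tilde{\mathbb P}(E_k)\tilde{\mathbb P}(E_l)}=\pi_l^{-n_k}\le e^{2\lambda b_l/b_k}\le e.$$

Hence $W=k_*^{-1}\sum_k\mathbf 1_{E_k}/\tilde{\mathbb P}(E_k)$ satisfies

$$\tilde{\mathbb E}[W\mathbf 1_F]\ge\tfrac12,\qquad\tilde{\mathbb E}[W^2]\le e^{2\lambda}/k_*+e<4.$$

By the Cauchy–Schwarz inequality, $\tilde{\mathbb P}(F)\ge1/16$, contradicting (6).

We conclude that $m\ln\ln m\le CT$, and so $m\le CT/\operatorname{llog}T$. Together with $m\le CT/K$, this is the second bound. ∎

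The proof of (8) uses only instances of scale at most $C\beta^{-\chi}$, and it works with this common bound in place of $\sigma$. After rescaling, it also applies to a learner that knows $u$. So $K^{1/q}T^{1/p}$ remains the known-$u$ benchmark on every class considered here.

## 3 Upper Bounds

We now show that the lower bounds cannot be improved beyond the factors stated in Corollary 3.5. The strategy measures the distance between the two largest rewards in a block, and uses (1) to bound the part of the mean it has not yet seen.

Several ingredients are classical. Tail extrapolation is standard in extreme value statistics [Peng, 2001]. Quantiles of block statistics appear in median-of-means [Bubeck et al., 2013] and in Baudry et al. [2022]. The confidence levels are modeled on MOSS [Audibert and Bubeck, 2009].

The inputs are a nondecreasing sequence $m_t\ge1$ and an integer $B\ge6q$. In this section, constants may also depend on $B$. Put

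$$L=3000,\qquad c_\gamma=\frac{1-2^{-\gamma}}\gamma,\qquad g(x)=\int_1^{\max\{x,1\}}y^{\gamma-2}dy.$$

For a power of two $N$ and for $m\ge1$, let

$$\Lambda=1+\max\{0,\log_2(m/N)\},\qquad\rho=\min\big\{\Lambda,\ 1+|\log_2(N/D(m))|,\ \operatorname{llog}m\big\}.$$

Summing separately for the three terms of the minimum gives

$$\sum_{N\le m}2^{-\rho}\le4.\tag{9}$$

Here and below, $N$ ranges over powers of two.

**The index $U(N,m)$.** For each integer $0\le j\le2\Lambda$:

- Put $\ell_j=\lceil B(j+\rho)\rceil$ and $n_j=\lfloor N/(L\ell_j)\rfloor$.
- Form $L\ell_j$ consecutive blocks of size $n_j$ from the first $N$ rewards of the arm.
- In each block, compute the mean and the *spacing*, which is the largest reward minus the second largest.
- Let $\hat\mu_j$ be the $\ell_j$-th largest block mean, and $\hat S_j$ the $\ell_j$-th largest spacing.

Then set

$$U(N,m)=\max_j\Big\{\hat\mu_j+\frac{\hat S_j}{c_\gamma n_j}\,g\Big(\frac{2^{-j}m}{n_j}\Big)\Big\}.$$

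If some $n_j<4$, set $U=+\infty$ instead. This happens only when $N\le C\ln(em)$. Otherwise $n_j\ge cN/(j+\rho)\ge cN/(3\Lambda)$.

**The strategy.** At round $t$, an arm whose number of pulls lies in $[N,2N)$ has index $U(N,m_t)$, and an unpulled arm has index $+\infty$. The strategy pulls an arm of largest index. It uses neither $u$ nor $T$.

The next three lemmas concern one law in $\mathcal C_\gamma$, with mean $\mu$ and $L^p$ norm at most $\sigma$.

**Lemma 3.1** (One block)**.** The mean $\bar X$ and the spacing $S$ of $n\ge4$ rewards satisfy

$$\mathbb E|\bar X-\mu|\le4\sigma n^{-1/q},\qquad\mathbb E[S]\le2\sigma n^{1/p}.$$

Moreover, each of the events $\{\bar X\ge\mu-\int_0^{1/n}s\}$ and $\{S\ge c_\gamma s(1/n)\}$ has probability at least $1/338$.

*Proof.* Independent centered variables satisfy $\mathbb E|\sum_kY_k|^p\le2\sum_k\mathbb E|Y_k|^p$ [von Bahr and Esseen, 1965]. This gives the first bound. The second follows from $S\le2\max_k|X_k|$.

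Write $X_k=Q(V_k)$ with $V_k$ uniform on $(0,1)$. With probability $(1-2/n)^{n-1}\ge1/16$, one $V_k$ is below $1/n$ and all the others exceed $2/n$. In that case (1) gives $S\ge\int_{1/n}^{2/n}h\ge c_\gamma s(1/n)$.

For the mean, we use Theorem 1 of Feige [2006]: a sum of $n-1$ independent nonnegative variables of mean one is smaller than $n$ with probability at least $1/13$. Let $Y_k=(Q(1/n)-X_k)_+$, with mean $y>0$. Let $H$ count the indices $k$ such that $Y_k=0$ and $\sum_{l\ne k}Y_l<ny$.

Since $\mathbb P(Y_k=0)=1/n$, we have $\mathbb E[H]\ge1/13$. Also, $H$ is at most a $\mathrm{Binomial}(n,1/n)$ variable, so $\mathbb E[H^2]\le2$. Thus $\mathbb P(H>0)\ge1/338$. When $H>0$, we have $\sum_lY_l<ny$, and therefore

$$\bar X\ge Q(1/n)-y=\mathbb E[\min\{X,Q(1/n)\}]=\mu-\int_0^{1/n}s.\qquad∎$$

For $\ell\ge B$ with $n=\lfloor N/(L\ell)\rfloor\ge4$, form $\hat\mu$ and $\hat S$ from $L\ell$ blocks as above. Let $Y_N$ be the maximum, over all such $\ell$, of the ratios

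$$\frac{|\hat\mu-\mu|}{\sigma n^{-1/q}}\qquad\text{and}\qquad\frac{\hat S}{\sigma n^{1/p}}.$$

Note that $Y_N$ does not depend on $m$. If one of these ratios exceeds $y$, then the same ratio exceeds $y$ in at least $\ell$ blocks. Markov's inequality and $\binom{L\ell}\ell\le(eL)^\ell$ give

$$\mathbb P(Y_N>y)\le\min\Big\{1,\ 2\sum_{\ell\ge B}(4eL/y)^\ell\Big\}\le Cy^{-B}.\tag{10}$$

**Lemma 3.2** (Underestimation)**.** Let $Z(m)=\sup_N(\mu-U(N,m))_+$. For $0<x\le\sigma$,

$$\mathbb P(Z(m)>x)\le C\big(\sigma m^{-1/q}/x\big)^{B/3}.$$

*Proof.* The claim is trivial if $(2\sigma/x)^q>m$. Otherwise, choose $j\ge0$ such that $M=2^{-j}m$ lies in $[(2\sigma/x)^q,\,2(2\sigma/x)^q)$. Then $M\ge4$, and it suffices to show that

$$\mathbb P\big(Z(m)>2\sigma M^{-1/q}\big)\le C2^{-jB/(3q)}.$$

Only values of $N$ with a finite index matter.

If $N\le2^{-j/2}m$, then $j$ appears in the maximum defining $U$. Write $n=n_j$. For each event of Lemma 3.1, the expected number of blocks in which it holds is at least $8\ell_j$. By Chernoff's bound, outside an event of probability $2e^{-\ell_j}\le2\cdot2^{-Bj-\rho}$,

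$$\hat\mu_j\ge\mu-\int_0^{1/n}s,\qquad\hat S_j\ge c_\gamma s(1/n).$$

When $M\ge n$, property (1) gives $\int_{1/M}^{1/n}s\le s(1/n)\,g(M/n)/n$. When $M<n$, we have $\int_0^{1/n}s\le\int_0^{1/M}s$. In both cases, (2) yields

$$U\ge\mu-\int_0^{1/M}s\ge\mu-2\sigma M^{-1/q}.$$

By (9), the failure probabilities for these $N$ sum to at most $8\cdot2^{-Bj}$.

If $N>2^{-j/2}m$, then $\Lambda\le1+j/2$ and $n_0\ge cN/(1+j)$. We use $U\ge\hat\mu_0\ge\mu-\sigma Y_Nn_0^{-1/q}$. By (10), the failure probabilities for these $N$ sum to at most

$$C\sum_{N>2^{-j/2}m}\Big(\frac{(1+j)M}N\Big)^{B/q}\le C\big((1+j)2^{-j/2}\big)^{B/q}\le C2^{-jB/(3q)}.\qquad∎$$

Define

$$G(m)=\begin{cases}m^{1/p}&\chi<1,\\ m^{1/p}\operatorname{llog}m&\chi=1,\\ D(m)&\chi>1.\end{cases}$$

In all three cases $G(m)\ge m^{1/p}$.

**Lemma 3.3** (Overestimation)**.** Whenever $U(N,m)$ is finite,

$$U(N,m)-\mu\le C\sigma Y_N\,(D(m)/N)^{1/q}\qquad\text{if }N\ge D(m),\tag{11}$$

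$$U(N,m)-\mu\le C\sigma Y_N\,\big(G(m)/N+N^{-1/q}\big)\qquad\text{if }N\ge G(m).\tag{12}$$

*Proof.* By the definition of $Y_N$, we have $U-\mu\le C\sigma Y_Nw$, where

$$w=\max_jn_j^{-1/q}\big(1+g(2^{-j}m/n_j)\big).$$

The function $g$ is bounded for $\gamma<1$, equals $\max\{0,\ln x\}$ for $\gamma=1$, and is at most $Cx^{\gamma-1}$ for $\gamma>1$. In the last case, $\sup_j(1+j)^\chi2^{-j(\gamma-1)}<\infty$. The lower bounds on $n_j$ therefore give

$$w\le C\cdot\begin{cases}(\Lambda/N)^{1/q}&\gamma<1,\\ \Lambda\,(\Lambda/N)^{1/q}&\gamma=1,\\ (\Lambda/N)^{1/q}+(\rho D(m)/N)^\chi&\gamma>1.\end{cases}$$

For (11), use $\Lambda\le C\ln(em)$. When $\gamma>1$, use also $\ln(em)\le CD(m)$, $\rho\le1+\log_2(N/D(m))$ and $\chi>1/q$.

For (12), note that $(D(m)/N)^\chi=m^{-1/q}(m/N)^\chi$ when $\gamma>1$. If $N>m$, then $\Lambda=\rho=1$ and $w\le CN^{-1/q}$. If $N\le m$, then

$$\Lambda^2N^{-1/q}\le C(m/N)^{1/p}N^{-1/q}\le CG(m)/N.$$

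It remains to bound $(\rho D(m)/N)^\chi$ by $CG(m)/N$ when $\gamma>1$ and $G(m)\le N\le m$. Each case uses one term in the definition of $\rho$:

- If $\chi<1$, then $\rho\le\Lambda$ and $(\Lambda m/N)^\chi\le Cm/N$.
- If $\chi=1$, then $\rho\le\operatorname{llog}m$ and $D(m)=m^{1/p}$.
- If $\chi>1$, put $z=N/D(m)\ge1$. Then $\rho\le1+\log_2z$ and $((1+\log_2z)/z)^\chi\le C/z$. ∎

**Theorem 3.4** (Regret of the strategy)**.** For every $\underline\nu\in\mathcal C_\gamma^K$ and every $T$,

$$R_T\le C\sigma\Big(\sum_{t\le T}m_t^{-1/q}+K\,G(m_T)\Big).\tag{13}$$

If $\Delta_{\min}$ is the smallest positive gap, then also

$$R_T\le C\,D(m_T)\sum_{i:\Delta_i>0}\Big(\frac{\sigma^p}{\Delta_i}\Big)^{1/\epsilon}+C\sigma\sum_{t\le T}\Big(\frac{\sigma m_t^{-1/q}}{\Delta_{\min}}\Big)^{B/3}.\tag{14}$$

*Proof.* Let $Z$ refer to a fixed optimal arm. If a suboptimal arm $i$ is pulled at round $t$, then either $Z(m_t)\ge\Delta_i/2$, or the index of arm $i$ exceeds $\mu_i+\Delta_i/2$.

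A round of the first kind costs at most $2\min\{Z(m_t),\sigma\}$. By Lemma 3.2, this has expectation at most $C\sigma m_t^{-1/q}$. The expected cost is also at most $2\sigma\,\mathbb P(Z(m_t)>\Delta_{\min}/3)$. These two bounds give the sums over $t$ in (13) and (14).

Let $O_i$ count the pulls of arm $i$ of the second kind, and put $\delta_i=\Delta_i/\sigma\le2$. With $C$ large enough, take either

$$N_0=CD(m_T)\,\delta_i^{-q}\qquad\text{or}\qquad N_0=C\big(G(m_T)/\delta_i+\delta_i^{-q}\big).$$

For $N\ge N_0$, the index is finite at every round $t\le T$. Since $D$ and $G$ are nondecreasing, Lemma 3.3 shows that a pull of the second kind at such an $N$ requires $Y_N>(N/N_0)^{1/q}$. At most $N$ pulls use a given value of $N$. So (10) gives

$$\mathbb E[O_i]\le1+2N_0+C\sum_{N\ge N_0}N(N_0/N)^{B/q}\le CN_0.\tag{15}$$

The first choice of $N_0$ proves (14).

For (13), the arms with $\delta_i\le m_T^{-1/q}$ cost at most $\sigma Tm_T^{-1/q}\le\sigma\sum_tm_t^{-1/q}$ in total. For every other arm, the second choice of $N_0$ gives $\Delta_i\mathbb E[O_i]\le C\sigma(G(m_T)+m_T^{1/p})\le C\sigma G(m_T)$. ∎

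**Corollary 3.5** (Tightness)**.**

1. For a suitable sequence $m_t$ and all $T\ge K$, the strategy matches Theorem 2.3 up to a constant factor if $\gamma\ne1+1/p$. If $\gamma=1+1/p$, it satisfies $R_T\le C\sigma(K\operatorname{llog}T)^{1/q}T^{1/p}$, which matches Theorem 2.3 for fixed $K$.
2. Fix $K$ and $\theta<1$ such that $\Phi_{free}=O(T^\theta)$ is attainable on $\mathcal C_\gamma$. For suitable inputs, the strategy has $\Phi_{free}=O(T^\theta)$ and $\Phi_{dep}(T)=D(T^{q(1-\theta)})$, which matches part 1 of Theorem 2.2.
3. With the same inputs, the strategy matches part 2 of Theorem 2.2 on every suboptimal arm that has a tail exponent, without knowing that exponent. The match is up to an instance-dependent constant if $\gamma=1$, and up to a factor $O(\ln\ln T)$ if $\gamma>1$.

*Proof.* For part 1, put $\tau_t=\max\{1,t/K\}$ and apply (13) with

$$m_t=\tau_t\ \ (\chi<1),\qquad m_t=\max_{1\le x\le\tau_t}\frac x{\operatorname{llog}x}\ \ (\chi=1),\qquad m_t=\tau_t^{q/(1+r)}\ \ (\chi>1).$$

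For part 2, Theorem 2.3 forces $\theta\ge1/p$, $\theta>1/p$ and $\theta\ge r/(1+r)$ in these three cases, respectively. Take $m_t=t^{q(1-\theta)}$ and $B\ge6/(1-\theta)$. Then $G(m_T)=O(T^\theta)$, and the last sum in (14) is bounded in $T$. Theorem 3.4 gives both rates.

For part 3, we let constants depend on the instance. The spacing is the integral of $h(v)$ over those $v$ that exceed exactly one $V_k$. Hence

$$\mathbb E[S]=n\int_0^1s(v)(1-v)^{n-1}dv\le Cn^\xi.$$

Here we used $s(v)\le Cv^{-\xi}$ on $(0,1/2]$. The range $v>1/2$ contributes $O(n2^{-n})$, because $\int_{1/2}^1(1-v)h(v)\,dv=\mathbb E[(Q(1/2)-X)_+]$ is finite.

We may therefore normalize $\hat S$ by $n^\xi$ in the definition of $Y_N$, and (10) still holds. The computation in Lemma 3.3 then gives

$$U-\mu\le CY_N\Big[(\Lambda/N)^{1/q}+(D_\xi(m)/N)^{\gamma-\xi}\Big],$$

where $D_\xi(m)=m^{(\gamma-1)/(\gamma-\xi)}\operatorname{llog}m$ if $\gamma>1$, and $D_\xi(m)=(\ln(em))^{1+1/(1-\xi)}$ if $\gamma=1$. Since $\gamma-\xi>1/q$, inequality (11) holds with $D_\xi$ in place of $D$. By (15), $\mathbb E[O_i]=O(D_\xi(m_T))$. Rounds of the first kind add $O(1)$ expected pulls, as in part 2. ∎

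Two gaps remain: the joint dependence on $K$ and $T$ at $\gamma=1+1/p$, and the factor $\ln\ln T$ for individual arms when $\gamma>1$.

For $\epsilon=1$ and fixed $K$, the optimal distribution-free rate is $\sqrt T$ for $1/2<\gamma<3/2$, then $\sqrt{T\ln\ln T}$ at $\gamma=3/2$, and $T^{(4\gamma-4)/(6\gamma-5)}$ beyond. So every exponent between the $1/2$ of bounded rewards and the $2/3$ of Genalti and Metelli [n.d.] is optimal for some class of unimodal densities. For $1<\gamma<3/2$, the rate $\sqrt T$ is attainable without knowing $u$, yet every strategy that attains it has polynomial regret on each fixed instance with a suboptimal exponential arm.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

D. Baudry, Y. Russac, and E. Kaufmann. Efficient algorithms for extreme bandits. *arXiv:2203.10883*, 2022.

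S. G. Bobkov. Large deviations and isoperimetry over convex probability measures with heavy tails. *Electronic Journal of Probability*, 12:1072–1100, 2007.

C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6:111–136, 1975.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

N. T. Do and D. H. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv:2611.12140*, 2026.

U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4):964–984, 2006.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

G. Genalti and A. M. Metelli. A regret lower bound for $u$-adaptive heavy-tailed bandits. Technical note, n.d.

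G. Genalti and A. M. Metelli. Open problem: Regret minimization in heavy-tailed bandits with unknown distributional parameters. In *Conference on Learning Theory*, PMLR 291, 2025.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv:2607.29460*, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *arXiv:2006.03378*, 2020.

T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. *arXiv:1703.08937*, 2017.

L. Peng. Estimating the mean of a heavy tailed distribution. *Statistics & Probability Letters*, 52(3):255–264, 2001.

V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24(6):2477–2498, 1996.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5(4):1423–1428, 2021.
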